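\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\len}{\operatorname{len}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Quo}{\operatorname{Quo}}
\newcommand{\Dig}{\operatorname{Dig}}
\newcommand{\Ok}{\operatorname{Ok}}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{The Curse of Memory: Storing Networks of Any Size\\ in a Fixed Number of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
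Networks with the elementary universal activation function (EUAF) of Shen, Yang, and Zhang approximate every continuous function of $d$ variables with $O(d^2)$ neurons, but their parameters may need exponentially many bits. This paper determines which functions suffer from this curse of memory when the parameters are floating-point numbers and the network is evaluated exactly. We first prove that a single EUAF architecture, of width $O(d^2)$ and absolutely bounded depth, reproduces every quantized ReLU network and every Boolean circuit, of any depth and width. It uses $O(b+d^2\log 2d)$ bits, where $b$ is the length of the file storing the original. The dependence on $b$ is optimal, and it persists when the original is integrated or optimized over arbitrarily many variables. We then characterize, function by function and up to constant factors, the memory that fixed-size networks need. In particular, a Lipschitz family is free from the curse of memory exactly when it can be evaluated in the nonuniform counting hierarchy. The main tool is a way to evaluate exponentially long nested sums by a bounded number of integer divisions, based on counting points on elliptic curves.
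\end{abstract}

\section{Introduction}

With a suitable activation function, a neural network of fixed size can approximate any continuous function to any accuracy. Shen, Yang, and Zhang \cite{SYZ} proved this for width $36d(2d+1)$, depth $11$, and an explicit activation function. They also pointed out the price: all information about the target is held by a few parameters, whose length may be exponential in the dimension $d$. They named this the \emph{curse of memory}, and they identified its prevalence among the functions met in applications as the key remaining question.

A counting argument shows that most Lipschitz functions need exponentially many bits in any representation. The real issue is therefore whether a fixed-size network can exploit structure. If a target is computed by a large trained network with thousands of layers, can a network with a bounded number of layers store it equally compactly? We show that it can, and we characterize the targets that such networks store compactly.

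\subsection{Main Results}

The activation function of \cite{SYZ} is
\[
\sigma(x)=\operatorname{dist}(x,2\Z)\quad\text{for }x\ge0,\qquad\qquad
\sigma(x)=\frac{x}{1-x}\quad\text{for }x<0 .
\]
An \emph{EUAF network} of depth $L$ is a composition $\mathcal L_L\circ\sigma\circ\cdots\circ\sigma\circ\mathcal L_0$ with affine maps $\mathcal L_i$. Its width is the size of its largest hidden layer. As in \cite{SYZ}, it is evaluated in exact real arithmetic.

Parameters are stored as floating-point numbers $\pm u2^e$ with $u\in\N$ and $e\in\Z$. Write $\len(u)$ for the number of binary digits of $u$. The \emph{word length} of a parameter is the least possible value of $2+\len(u)+\len(|e|)$, so both mantissa and exponent are paid for. The \emph{memory} of a network with $P$ nonzero parameters is
\[
\big(\text{sum of the word lengths of the distinct nonzero parameter values}\big)+P\len(P+d).
\]
The second term accounts for recording which value is used where.

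Let $K=2^m$ with $m\ge1$. A \emph{table} is a map $F:\{0,\dots,K\}^d\to\{0,\dots,K\}$. It is \emph{$\varepsilon$-accurate} for $f:[0,1]^d\to[0,1]$ if $|F(a)/K-f(a/K)|\le\varepsilon$ for all $a$. A function $\phi$ \emph{extends} $F$ if, for every $x\in[0,1]^d$, the value $\phi(x)$ is a convex combination of the numbers $F(a)/K$ with $\|a-Kx\|_\infty<1$. When both properties hold,
\begin{equation}\label{eq:error}
|\phi(x)-f(x)|\le\varepsilon+\omega_f(1/K)\quad\text{for all }x\in[0,1]^d,
\end{equation}
where $\omega_f$ is the modulus of continuity for the maximum norm. A device \emph{computes} $F$ if, for some fixed $\mu>m$, it accepts inputs of $\mu d$ bits and maps the \emph{address} $\langle a\rangle=\sum_i a_i2^{\mu(i-1)}$ to $F(a)$.

Our first device is a ReLU network run in integer arithmetic. A \emph{quantized network} has nodes $z_0,\dots,z_{U-1}$ with values in $\{0,\dots,2^q-1\}$. Here $z_0=1$, the nodes $z_1,\dots,z_h$ hold the base-$2^q$ digits of the input, and
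\begin{equation}\label{eq:quantized}
z_i=\min\Big\{2^q-1,\ \max\Big\{0,\ \Big\lfloor 2^{-\kappa}\sum_{j<i}w_{ij}z_j\Big\rfloor\Big\}\Big\}\quad\text{for }h<i<U,
\end{equation}
with integers $|w_{ij}|\le2^q$ and $0\le\kappa\le q$. The last $h'$ nodes are the base-$2^q$ digits of the output. There is no restriction on depth or width.

Let $W\ge U$ bound the number of nonzero weights, and put $\ell=q+2+\len(W)$. The \emph{file} of the network lists $W$ records $(i,j,w_{ij}+2^q)$, padded with zero weights if necessary, with $\ell$ bits per entry. We regard it as an integer with $b=3W\ell$ bits. The \emph{format} of the network is $(U,W,h,h',q,\kappa)$. For $q=1$ and $\kappa=0$, Equation~\eqref{eq:quantized} includes the NOR gate. Hence a Boolean circuit of size $S$, counting inputs and outputs, is a quantized network with $b=O(S\log S)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If a table $F$ is computed by a quantized network whose file has $b$ bits, then $F$ is extended by an EUAF network with width $Cd^2$, depth $C$, and memory at most
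\[
C\,(b+d^2\log 2d).
\]
The file enters through a single bias. All other parameters depend only on $d$, $m$, $\mu$, and the format.
\end{theorem}

\begin{remark}\rm
The dependence on $b$ is optimal. Every Boolean function of $d$ variables has a circuit of size $O(2^d/d)$ \cite{Lupanov}, and hence a file of $O(2^d)$ bits. There are $2^{2^d}$ such functions, so most of them need memory $\Omega(2^d)$.

Theorem~\ref{thm:main} also bounds the memory of exact classification. If $F$ is constant on the grid points within distance $1/K$ of a class, then the network is exactly constant on that class.
\end{remark}

The next theorem treats ReLU networks with real parameters. It also allows integration and optimization over auxiliary variables, as in expectations, marginal densities, and value functions of games. Put $\clip(t)=\min\{1,\max\{0,t\}\}$.

\begin{theorem}\label{thm:relu}
For each $c\in\N$ there is a constant $C_c$ with the following property. Let $g$ be a ReLU network on $[0,1]^{d+d_1+\dots+d_c}$ with depth $L\ge1$. Suppose it has at most $W$ inputs and at most $W$ nonzero parameters, all bounded in absolute value by $2^B$ with $B\ge1$. Let
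\[
f(x)=\mathcal A_1\cdots\mathcal A_c\,\clip\big(g(x,y_1,\dots,y_c)\big),
\]
where $\mathcal A_k$ is the maximum, the minimum, or the integral over $y_k\in[0,1]^{d_k}$. Then, for every $\varepsilon\in(0,1)$, there is an EUAF network $\phi$ with width $C_cd^2$, depth $C_c$, and memory at most
\[
C_c\Big(W\big(L(B+\log W)+\log\tfrac1\varepsilon\big)+d^2\log2d\Big)
\]
such that $|\phi(x)-f(x)|\le\varepsilon$ for all $x\in[0,1]^d$.
\end{theorem}

Both results come from a description of what fixed-size networks can store. A \emph{sum formula} of \emph{range} $n$ is built from $0$, $1$, and variables in $\{0,\dots,2^n-1\}$ by the operations
\[
\tau+\tau',\qquad \tau-\tau',\qquad \tau\cdot\tau',\qquad \delta(\tau),\qquad \sum_{y=0}^{2^n-1}\tau,
\]
where $\delta(0)=1$ and $\delta(t)=0$ for $t\ne0$. Its \emph{size} is the number of nodes of its expression tree. When it computes a table, one free variable is the address. The other free variables are given fixed values and are called its parameters.

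\begin{theorem}\label{thm:two}
There are constants $C_s$ and $C_L$, depending only on $s$ and on $L$ respectively, such that the following statements hold.
\begin{itemize}
\item[(a)] A table computed by a sum formula of size $s$ and range $n$ is extended by an EUAF network with width $C_sd^2$, depth $C_s$, and memory at most $C_s(n+d^2\log2d)$.
\item[(b)] Let $\phi$ be an EUAF network with depth $L$, arbitrary width, and memory $b$. For every $K=2^m$, a sum formula of size at most $C_L$ and range at most $C_L(b+dm)$ computes a table that is $\frac3{4K}$-accurate for $\clip\circ\phi$.
\end{itemize}
\end{theorem}

Thus the memory needed for an individual function is the least range of a bounded sum formula for its values. This holds up to constant factors, a bounded change of depth, and the displayed additive terms.

We now let the dimension grow. Call a family $f_d:[0,1]^d\to[0,1]$, $d\ge1$, \emph{regular} if its Lipschitz constants are bounded by a polynomial in $d$. Say that it \emph{belongs to} a complexity class if there are $1/K$-accurate tables $F_{d,K}$ for $f_d$, for all $d$ and $K=2^m$, such that the language
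\[
\{(1^d,1^K,a,v):v\le F_{d,K}(a)\}
\]
is in that class. The counting hierarchy $\mathsf{CH}$ is recalled in Section~\ref{sec:notation}.

\begin{theorem}\label{thm:CH}
For a regular family $(f_d)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $d$ and $\varepsilon\in(0,1)$, an EUAF network with width $Cd^2$, depth $C$, and memory at most $(2d/\varepsilon)^C$ approximates $f_d$ uniformly within $\varepsilon$.
\item[(ii)] Statement (i) holds without the restriction on the width.
\item[(iii)] The family belongs to $\mathsf{CH}/\mathrm{poly}$.
\end{itemize}
\end{theorem}

A family satisfying (i) is said to be \emph{free from the curse of memory}. Say that ReLU networks approximate a family \emph{efficiently} if they reach uniform error $\varepsilon$ with $W$, $L$, and $B$ polynomial in $d/\varepsilon$.

\begin{corollary}\label{cor:compare}
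Every regular family that ReLU networks approximate efficiently is free from the curse of memory, and one architecture per dimension serves all such families. Unless $\mathsf{PP}\subseteq\mathsf P/\mathrm{poly}$, some regular family is free from the curse of memory although ReLU networks do not approximate it efficiently.
\end{corollary}

\subsection{Related Work}

Universal networks of fixed size go back to Maiorov and Pinkus \cite{MP}. Elementary activation functions with this property were found by Yarotsky \cite{Yarotsky} and in \cite{SYZ}. The number of distinct parameters of EUAF networks was later reduced to $O(d)$ in \cite{MMY}.

Several recent papers bound the length of the parameters for a $\beta$-H\"older ball, using other activation functions. Fan et al.\ \cite{Fan} obtain logarithmic magnitude $O(\varepsilon^{-2d/\beta}\log(1/\varepsilon))$. The optimal order $\varepsilon^{-d/\beta}$ is reached by Li et al.\ \cite{LSYZ} in $L^p$, and by Cheng, Wang, and Wang \cite{CWW} in the uniform norm. These constructions store data for every grid cell, and their bounds are necessarily exponential in $d$. Our bounds depend on the individual target. Simulations of circuits by ReLU networks, such as \cite{VRPS}, also depend on the target, but there the network grows with the circuit.

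Our proofs draw on work about the power of integer division. Polynomially many operations $+,-,\times,\lfloor\cdot/\cdot\rfloor$ capture polynomial space \cite{BMS}. Bounded expressions capture the Kalm\'ar elementary functions if towers of exponentials are allowed \cite{Mazzanti}. Neither result applies to a fixed network, because it performs boundedly many operations and a floating-point number supplies only one level of exponentiation.

The closest earlier result is due to Volkov \cite{Volkov}. He expressed Skolem's lower elementary functions, which are essentially our sum formulas, by bounded expressions with non-nested exponentials. His expressions use arithmetic operations \emph{and bitwise conjunction} of exponentially long integers. A network has no evident way to perform that conjunction. Our main technical contribution, Proposition~\ref{prop:program}, dispenses with it, given one auxiliary prime.

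Several ingredients are borrowed. Computing a power as a remainder is from \cite{BMST}; see also \cite{LZ}. Reading coefficients from one large value of a polynomial is Kronecker substitution. The power sums over $\F_p$ are those in the proof of the Chevalley--Warning theorem. Applying uniform threshold circuits to exponentially long numbers follows \cite{ABKM}. Exact multiplication by EUAF neurons is from \cite{SYZ}, and shifted grids are used for uniform approximation in \cite{LuSYZ,SYZ,Yarotsky}.

\subsection{Error Analysis}

A universal architecture has infinite VC dimension, so its size says nothing about generalization. Theorem~\ref{thm:main} provides subclasses for which the usual decomposition of the error is informative. Fix $d$, $m$, $\mu$, and a format, and let only the bias holding the file vary. This gives at most $2^b$ functions. Consider a loss with values in $[0,1]$ and $N$ independent samples. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ the empirical and expected risks of each of these functions differ by at most
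\[
\sqrt{\frac{b\ln2+\ln(2/\gamma)}{2N}}.
\]
By \eqref{eq:error}, the uniform approximation error of the subclass exceeds the best grid error of a quantized network of that format by at most $\omega_f(1/K)$. We make no claim about the optimization error.

\subsection{Computability}

The parameters in Theorem~\ref{thm:main} are explicit. Given a suitable prime with $O(b)$ bits, which does not depend on the file, they can be written down in polynomial time. No search along an irrational winding is needed.

Our results concern storage and do not give fast evaluation. Some parameters are powers of two whose exponents have $O(b)$ bits, and the signals inside the network can have $2^{O(b)}$ significant digits. This is unlikely to be avoidable. Since $\sigma$ is Lipschitz, a fixed-size network with parameters bounded by $2^{\mathrm{poly}(b)}$ can be rounded to a threshold circuit of constant depth and polynomial size; compare \cite{MSS} and Section~\ref{sec:converse}. Theorem~\ref{thm:main} with such parameters would therefore put $\mathsf P$ in nonuniform $\mathsf{TC}^0$. Also, our absolute constants are far larger than those of \cite{SYZ}, and we have not tried to reduce them.

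\medskip
Section~\ref{sec:ideas} fixes notation and states three propositions. Section~\ref{sec:proofs} derives the main results from them. The propositions are proved in Sections~\ref{sec:formula}, \ref{sec:program}, and~\ref{sec:network}, and Section~\ref{sec:conclusion} closes with two questions.

\section{Notations and Proof Ideas}\label{sec:ideas}

\subsection{Notations}\label{sec:notation}

\begin{itemize}
\item We write $\N=\{0,1,\dots\}$ and $\log=\log_2$. The fractional part of $y$ is $\{y\}$, and $t_+=\max\{0,t\}$. The least nonnegative remainder is $u\bmod v$. Digits are listed starting with the least significant one.
\item The letter $C$ denotes an absolute constant that may change from line to line. Subscripts indicate dependence. Width and depth are upper bounds. Our networks can be padded to any larger architecture, because their last hidden layer has values in $[0,1]$, where $\sigma$ is the identity.
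\item A \emph{program} is a finite list of instructions, without loops or branches. Each instruction either loads a constant in $\N$ or applies one of $+,-,\times,\lfloor\cdot/\cdot\rfloor$ to inputs or earlier results. On the inputs considered, results must be nonnegative and divisors positive. The remainder $u\bmod v=u-v\lfloor u/v\rfloor$ takes three instructions.
\item A language is in $\mathsf{CH}$ if it is obtained from a polynomial-time predicate by a bounded number of quantifiers ``for more than half of the strings of a given polynomial length'' \cite{Wagner}. Equivalently, $\mathsf{CH}=\mathsf P\cup\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$ \cite{Toran}. The suffix $/\mathrm{poly}$ allows advice of polynomial length that depends only on the input length.
\item An \emph{aggregation} over $y\in\{0,\dots,R-1\}$ takes either the integer part of the mean of $R$ integers, or their $t$-th largest member for a fixed $t$. Maxima, minima, and majority votes are aggregations.
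\end{itemize}

\subsection{Key Ideas of Proving Theorem~\ref{thm:main}}

We pass from a quantized network to a sum formula, then to a program, and finally to an EUAF network.

The first passage removes the depth. Instead of computing the nodes one after another, we sum over all assignments of values to them and keep the only consistent one.

\begin{proposition}\label{prop:formula}
Let $G$ be the function computed by a quantized network whose file has $b$ bits. Suppose that a table has the form
\[
F(a)=\mathcal A_1\cdots\mathcal A_c\,G\big(\langle a\rangle+Q_1y_1+\dots+Q_cy_c\big).
\]
Here $\mathcal A_k$ is an aggregation over $0\le y_k<R_k$, the positive integers $2^{\mu d},Q_k,R_k$ are at most $2^{qh}$, and all arguments of $G$ are less than $2^{qh}$. Then $F$ is computed by a sum formula of size at most $C(c+1)$ and range $b+1$. The file is one of its parameters. The formula and its other parameters do not depend on the file.
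\end{proposition}

The second passage removes the sums, each of which has exponentially many terms.

\begin{proposition}\label{prop:program}
Let $\tau$ be a sum formula of size $s$ and range $n$. There is a program with at most $Cs$ instructions that takes the free variables of $\tau$ as inputs and returns the value of $\tau$ whenever this value is nonnegative. Its constants have word length at most $Cs^3n$. All numbers occurring in it are less than $2^E$, for an integer $E$ with $n\le E\le2^{Cs^3n}$.
\end{proposition}

This rests on two observations. First, the sum of a polynomial over the whole field $\F_p$ is determined by sums of its coefficients, and these can be read from its value at one large integer by taking remainders. For example, let $p=3$ and $P(t)=c_0+c_1t+c_2t^2=2+t+t^2$. Then $P(16)=274$, so
\[
c_0=274\bmod16=2,\qquad c_0+c_2=(274\bmod255)\bmod16=3,
\]
and $\sum_{t\in\F_3}P(t)=c_0+2(c_0+c_2)=2$ in $\F_3$.

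Second, we need sums over an interval, although $\F_p$ has no order. Elliptic curves supply one. Their numbers of points are given by sums over the whole field, and these numbers fill an interval exactly.

The third passage uses both branches of $\sigma$. The negative branch gives exact reciprocals and products, and the positive branch gives integer parts.

\begin{proposition}\label{prop:network}
Suppose that a program with $T$ instructions computes a table $F$, and that all numbers occurring in it are less than $2^E$, where $E\ge\mu d$. Let $b_0$ bound $\len(E)$ and the word lengths of its constants. Then $F$ is extended by an EUAF network with width $C_Td^2$, depth $C_T$, and memory at most $C_T(b_0+\mu d+d^2\log2d)$. The constant $u$ of a loading instruction affects only one parameter, namely a bias equal to $u2^{-E}$.
\end{proposition}

\section{Detailed Proofs of the Main Results}\label{sec:proofs}

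Throughout this section we assume Propositions~\ref{prop:formula}, \ref{prop:program}, and~\ref{prop:network}.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:two}(a)}

Let a formula of size $s$ and range $n$ compute $F$. Take the program of Proposition~\ref{prop:program}, and precede it by one loading instruction for each parameter of the formula. The result computes $F$ with at most $Cs$ instructions. Since $\mu d\le n\le E$, Proposition~\ref{prop:network} applies with $b_0=Cs^3n$. This proves Theorem~\ref{thm:two}(a).

For Theorem~\ref{thm:main}, apply this construction to the formula of Proposition~\ref{prop:formula} with $c=0$. Its size is absolutely bounded and its range is $b+1$. The file is loaded by one instruction, and neither $E$ nor the other instructions depend on it. Hence it affects a single bias. \qed

\subsection{Proof of Theorem~\ref{thm:relu}}\label{sec:relu}

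Put $A=(W+1)2^{B+1}$, and let $K=2^m$ be the least power of two with $K\ge(2A^{L+1}+c)/\varepsilon$.

\step1{Quantize $g$.}
Delete the hidden neurons that have no nonzero incoming weight or bias. At most $W$ remain. By induction, every neuron in layer $k$ is bounded by $A^k$ and is $A^k$-Lipschitz. The output counts as layer $L+1$.

Truncate every parameter toward zero to a multiple of $1/K$, and round every neuron value down to a multiple of $1/K$. On grid inputs, the largest error $e_k$ in layer $k$ satisfies $e_0=0$ and
\[
e_{k+1}\le W2^Be_k+WA^k/K+1/K .
\]
Therefore $e_k\le A^k/K$, and all rounded values are at most $2A^{L+1}\le K$ in absolute value.

Multiply the values and weights by $K$ and the biases by $K^2$. The computation then has the form \eqref{eq:quantized} with $\kappa=m$ and $q=3m$, and the upper cutoff is never active. The output node $z$ is automatically replaced by its positive part. Two more nodes compute $\min\{z,K\}=z-(z-K)_+$.

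\step2{Discretize the auxiliary variables.}
Take $\mu=q$. Represent $y_k$ by an integer below $R_k=2^{qd_k}$, occupying $d_k$ input nodes. Divide each of these nodes twice by $K$, rounding down, at the cost of two nodes. This produces every point of $\{0,\dots,K-1\}^{d_k}$ equally often. The resulting quantized network has $O(W)$ nodes and weights, so its file has $b=O(Wm)$ bits. Let $F$ be the table obtained from it by the aggregations corresponding to $\mathcal A_1,\dots,\mathcal A_c$.

\step3{Estimate the error and the memory.}
Let $\|a-Kx\|_\infty<1$. Replace $x$ by $a/K$, replace each $y_k$ by the lower corner of its grid cell, and replace $g$ by its rounded version. This changes $\clip\circ g$ by at most $2A^{L+1}/K$. Maxima, minima, and integrals do not increase uniform errors, and each integer part of a mean adds at most $1/K$. Thus
\[
|F(a)/K-f(x)|\le(2A^{L+1}+c)/K\le\varepsilon .
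\]
Every extension of $F$ is therefore within $\varepsilon$ of $f$. Proposition~\ref{prop:formula} and Theorem~\ref{thm:two}(a) give an extension with the stated size and memory, because $m\le C_c(L(B+\log W)+\log(1/\varepsilon))$. \qed

\subsection{Proof of Theorem~\ref{thm:two}(b)}\label{sec:converse}

We use three published facts.
\begin{itemize}
\item[(F1)] Comparison, iterated addition, multiplication, and division of binary integers are in DLOGTIME-uniform $\mathsf{TC}^0$ \cite{HAB}. This class is closed under composition and under parallel application to the fields of a string.
\item[(F2)] For a function in this class, each output bit is defined by a fixed first-order formula with majority quantifiers. Its variables range over the positions of the input string $X$, and its atoms are $x+y=z$, $xy=z$, and $X_x=1$ \cite{BIS,Immerman}.
\item[(F3)] Suppose a relation on $\N$ is decided by a multitape Turing machine in time linear in the binary length of its arguments. Then it is defined by a first-order formula in $+,\times,\le$ whose quantifiers are bounded by polynomials in the arguments \cite{Wrathall}, \cite[Chapter V]{HP}.
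\end{itemize}

\step1{Round the computation.}
We may assume that $\phi$ has exactly $L$ hidden layers. Delete the hidden neurons that have no nonzero incoming weight or bias. Every layer, including the input, then has at most $N=b+d$ nodes. With $B=2^b$, every parameter is a multiple of $2^{-B}$ and is at most $2^B$ in absolute value.

Let $n_0=C_L(b+dm)$ and $r=2^{n_0-1}$. Evaluate $\phi(a/K)$, rounding the output of every hidden neuron down to a multiple of $2^{-r}$. Since $\sigma$ is $1$-Lipschitz, the final error is at most $L(N2^B)^L2^{-r}$. This is at most $1/(4K)$ when $C_L$ is large enough. Clip the result, multiply it by $K$, and round to the nearest integer. This defines a table $F$ that is $\frac3{4K}$-accurate for $\clip\circ\phi$.

\step2{Define $F$ on a long string.}
Pad all matrices and vectors with zeros to dimension $2^{n_0}$. Write $m$, the vector $a/K$, and all parameters in sign-and-magnitude notation, in fields of $2^{n_0}$ bits with $r$ fractional bits. Arrange the fields in a string $X$ of length $2^{O(n_0)}$, so that the binary expansion of a position consists of a block number, a row, a column, and a digit number.

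One rounded layer consists of products, iterated sums, a sign test, a remainder, and a division, applied in parallel to such fields. By (F1), the map $X\mapsto F(a)$ is in uniform $\mathsf{TC}^0$. By (F2), the $j$-th bit of $F(a)$ is defined by a formula with majority quantifiers that depends only on $L$.

\step3{Eliminate the string.}
Encode the network by an integer $w$ with $O(n_0)$ bits, consisting of two lists. The first contains the distinct parameter values, with separators. The second gives the layer, row, column, and value index of each nonzero parameter. Take $\mu=m+1$.

The relation $X_i=1$ is decidable in linear time from $(w,\langle a\rangle,d,m,2^{n_0},i)$. For a parameter field, one scans the second list for the required entry and moves to its value in the first list. One then subtracts the exponent from the binary place specified by $i$ and reads the corresponding bit of the mantissa. The remaining fields are read directly from $\langle a\rangle$ and $m$. By (F3), the atom $X_i=1$ can thus be replaced by a fixed arithmetic formula with bounded quantifiers.

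All variables and terms in the resulting definition are less than $2^n$ for some $n\le C_Ln_0$. Equations, inequalities, and connectives are expressed by sum formulas as in Step 1 of Section~\ref{sec:formula}. Bounded and majority quantifiers are comparisons of sums of indicators. So a sum formula $\tau(j)$ of size $C_L$ gives the $j$-th bit of $F(a)$. In the notation of that step, $F(a)=\sum_j[j\le m]\Exp(j)\tau(j)$. \qed

\subsection{Proof of Theorem~\ref{thm:CH} and Corollary~\ref{cor:compare}}

Clearly (i) implies (ii).

Assume (ii). For each $d$ and $K$, apply Theorem~\ref{thm:two}(b) to a network with error $1/(4K)$. This gives a $1/K$-accurate table $F_{d,K}$, computed by a sum formula of bounded size and of range polynomial in $dK$. As advice, take the formulas, ranges, and parameters for all $d$ and $K$ up to the input length.

Only finitely many formulas occur, up to renaming variables. Each is computable in time polynomial in $n$ with an oracle in $\mathsf{CH}$, by induction on its structure. Indeed, all its values have $O(n)$ bits, and the only nontrivial case is
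\[
\sum_y\tau(y)=\#\{(y,v):0\le v<\tau(y)\}-\#\{(y,v):0\le v<-\tau(y)\}.
\]
Both counts are found by binary search with an oracle one level higher in the hierarchy. This proves (iii).

Assume (iii). Then there are a constant $c$ and Boolean circuits $\Gamma$, of size polynomial in $dK$, such that the indicator of $v\le F_{d,K}(a)$ equals $\mathcal A_1\cdots\mathcal A_c\Gamma(a,v,y_1,\dots,y_c)$, where each $\mathcal A_k$ is a majority vote. Regard each vote as taking the $t$-th largest value for the appropriate $t$. This operation commutes with multiplication by $v\ge0$, so
\[
F_{d,K}(a)=\max_{0\le v\le K}\mathcal A_1\cdots\mathcal A_c\big(v\cdot\Gamma(a,v,y_1,\dots,y_c)\big).
\]
By Proposition~\ref{prop:formula} and Theorem~\ref{thm:two}(a), a network of width $O(d^2)$, bounded depth, and memory polynomial in $dK$ extends $F_{d,K}$. Let $K\ge2$ be the least power of two with $K\ge(1+\operatorname{Lip}f_d)/\varepsilon$. Then \eqref{eq:error} gives (i).

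The first assertion of Corollary~\ref{cor:compare} is Theorem~\ref{thm:relu} with $c=0$. For the second, take a language $D\in\mathsf{PP}\setminus\mathsf P/\mathrm{poly}$. Let $\nu(x)\in\{0,1\}^d$ be obtained by rounding each coordinate of $x$, and put
\[
f_d(x)=\mathbf 1_D(\nu(x))\,\min_i|2x_i-1|.
\]
This function is $2$-Lipschitz. That is clear for two points with the same rounding. If $\nu(x)$ and $\nu(x')$ differ in coordinate $i$, then both values lie in $[0,2|x_i-x_i'|]$.

The grid values of $f_d$ are computed with one query to $D$, so the family satisfies (iii). Suppose ReLU networks approximated it efficiently. Take error $1/8$ and quantize as in Section~\ref{sec:relu} with a further error of $1/8$. Evaluation at the vertices of the cube would decide $D$ in polynomial time with polynomial advice, a contradiction. \qed

\section{Proof of Proposition~\ref{prop:formula}}\label{sec:formula}

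Let $n=b+1$ and $Y=2^n$. Every sum in this section runs over $\{0,\dots,Y-1\}$.

\step1{Define comparisons, powers of two, and digits.}
This step is valid for any range $n$. Put
\[
[\alpha=\beta]=\delta(\alpha-\beta),\qquad
[\alpha\le\beta]=\sum_y\delta(\alpha+y-\beta),\qquad
[\alpha<\beta]=[\alpha+1\le\beta].
\]
The inequalities have their usual meaning whenever $\beta-\alpha<Y$. A conjunction of indicators is their product, and a negation is a difference from $1$. Define
\begin{align*}
\Pow(u)&=\delta\Big(\sum_x\sum_y[u=(2x+3)y]\Big),\\
\Exp(i)&=\sum_u u\,\Pow(u)\Big[i=\sum_v\Pow(v)[v<u]\Big],\\
\Quo(\alpha,\beta)&=\sum_v[(v+1)\beta\le\alpha],\\
\Dig(z,i,k)&=\Quo\big(z,\Exp(ik)\big)-\Exp(k)\Quo\big(z,\Exp(ik+k)\big).
\end{align*}
For $0\le u<Y$, we have $\Pow(u)=1$ exactly when $u$ has no odd divisor greater than $1$, that is, when $u$ is a power of two. Exactly $i$ powers of two are less than $2^i$, so $\Exp(i)=2^i$ for $0\le i<n$. Next, $\Quo(\alpha,\beta)=\lfloor\alpha/\beta\rfloor$ for $0\le\alpha<Y$ and $\beta\ge1$. Hence $\Dig(z,i,k)$ is the $i$-th digit of $z$ in base $2^k$, provided $0\le z<Y$ and $(i+1)k<n$.

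\step2{Evaluate the quantized network.}
Let $w$ be the file, and let the numbers in the format, together with $\ell$, be further parameters. An integer $z<2^{qU}$ assigns the value $\Dig(z,i,q)$ to node $i$. The weighted sum entering node $i$ is then
\[
S(z,i)=\sum_e[e<W]\,[\Dig(w,3e,\ell)=i]\,\big(\Dig(w,3e+2,\ell)-\Exp(q)\big)\,\Dig\big(z,\Dig(w,3e+1,\ell),q\big).
\]
Since $|S(z,i)|\le W2^{2q}<Y$, the right side of \eqref{eq:quantized} equals
\[
V(z,i)=\sum_v[v+1<\Exp(q)]\,[(v+1)\Exp(\kappa)\le S(z,i)].
\]
For an input $u<2^{qh}$, put
\begin{align*}
\Ok(z,u)={}&[z<\Exp(qU)]\cdot\big[\Dig(z,0,q(h+1))=1+\Exp(q)u\big]\\
&\cdot\delta\Big(\sum_i[h<i]\,[i<U]\,\big(1-[\Dig(z,i,q)=V(z,i)]\big)\Big).
\end{align*}
The second factor fixes the constant node and the input nodes. The third imposes \eqref{eq:quantized} at all other nodes. Each node depends only on earlier ones, so exactly one $z$ has $\Ok(z,u)=1$, and all others give $0$. Therefore
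\[
G(u)=\sum_z\Ok(z,u)\,\Quo\big(z,\Exp(q(U-h'))\big).
\]
This is one fixed formula, and $u$ occurs in it once.

\step3{Aggregate.}
Substitute $u=\langle a\rangle+\sum_kQ_ky_k$, with the $Q_k$ as parameters. Suppose $0\le\tau(y)<2^{qU}$ for $y<R$, where $R\le2^{qU}$. Note that $2^{2qU}<Y$. The integer part of the mean of these values and their $t$-th largest member are, respectively,
\[
\Quo\Big(\sum_y[y<R]\,\tau(y),\,R\Big)
\qquad\text{and}\qquad
\sum_v\Big[t\le\sum_y[y<R]\,[v<\tau(y)]\Big].
\]
Both results again lie in $[0,2^{qU})$, and $\tau$ occurs once in each expression. Applying this $c$ times gives a formula of size at most $C(c+1)$. \qed

\section{Proof of Proposition~\ref{prop:program}}\label{sec:program}

Let $p>3$ be a prime. A \emph{field expression} is built from variables and constants in $\F_p$ by addition, multiplication, powers $e^k$ with $1\le k\le p-1$, and complete sums $\sum_{t\in\F_p}e$. Its size is the number of nodes of its expression tree. A power counts as one node, whatever its exponent. Subtraction is available as $e+(p-1)e'$, and the zero test as $\delta(e)=1-e^{p-1}$.

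The proposition follows from two lemmas.

\begin{lemma}\label{lem:interval}
Let $Y\ge1$ be an integer and let $p>\max\{64,Y^2\}$. The indicator of $\{0,\dots,Y-1\}\subseteq\F_p$ is given by a field expression $J$ of absolutely bounded size.
\end{lemma}

\begin{lemma}\label{lem:lift}
Every field expression $e$ of size $s$ is the reduction modulo $p$, as a function, of a polynomial $P_e$ with coefficients in $\N$ that has the following property. For each integer $H\ge p$, a program with at most $Cs$ instructions evaluates $P_e$ at all points with coordinates in $\{0,\dots,2^H\}$. Each of its constants is either less than $p$ or a power of two. All numbers occurring in it are at most $2^{Hp^{s^2}}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
Put $Y=2^n$. By induction on the size, every subformula of $\tau$ has absolute value at most $Y^s$ when its variables lie in $\{0,\dots,Y-1\}$. By Bertrand's postulate, there is a prime $p$ with $Y^{s+7}<p<2Y^{s+7}$.

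Translate $\tau$ into a field expression $e$. Keep the ring operations and zero tests, and replace each $\sum_{y<Y}\tau'$ by $\sum_{y\in\F_p}J(y)e'$, where $e'$ is the translation of $\tau'$. The size of $e$ is $s'\le Cs$.

By induction, each translated subformula agrees modulo $p$ with the original when its free variables lie in $\{0,\dots,Y-1\}$. For sums, the factor $J$ removes all other values of the summation variable. For zero tests, an integer of absolute value less than $p$ vanishes exactly when it vanishes modulo $p$.

Hence $\tau=P_e\bmod p$ whenever $\tau\ge0$. Apply Lemma~\ref{lem:lift} with $H=p$ and append this remainder. All numbers are less than $2^E$ with $E=p^{(s')^2+1}+1$, and $n\le E\le2^{Cs^3n}$. Every constant is at most $p$ or is a power of two below $2^E$, so its word length is at most $Cs^3n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interval}}

We use the theorems of Hasse and Deuring in the following form \cite{Deuring}, \cite[Section 1]{Lenstra}. For a prime $p>3$, the numbers of $\F_p$-points of the nonsingular projective curves $y^2=t^3+\alpha t+\beta$, with $\alpha,\beta\in\F_p$, are exactly the integers $p+1+k$ with $|k|\le2\sqrt p$.

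Put $\rho=\lfloor2\sqrt p\rfloor$ and consider the field expression
\[
\Theta(\alpha,\beta)=\sum_{t\in\F_p}(t^3+\alpha t+\beta)^{(p-1)/2}.
\]
By Euler's criterion, it is the residue of $\sum_t\chi(t^3+\alpha t+\beta)$, where $\chi$ is the Legendre symbol. For a nonsingular curve, this integer is the number of points minus $p+1$. In the singular case, the cubic is $(t-t_1)^2(t-t_2)$ with $t_1,t_2\in\F_p$, and the sum is $-\chi(t_1-t_2)\in\{-1,0,1\}$. So the image of $\Theta$ is exactly the set of residues of $-\rho,\dots,\rho$.

We next express existential quantifiers. If $\psi$ is a field expression with values in $\{0,1\}$, then
\[
1-\big(1-\psi(0)\big)\,\delta\Big(\sum_{t\in\F_p}\psi(t)\Big)
\]
is $1$ when $\psi(t)=1$ for some $t$, and $0$ otherwise. Indeed, the sum vanishes in $\F_p$ only if there are $0$ or $p$ such $t$, and $\psi(0)$ distinguishes these two cases. Apply this to $\delta(y-\Theta(\alpha,\beta))$, first in $\beta$ and then in $\alpha$. We obtain an expression $I(y)$ of bounded size for the indicator of the image of $\Theta$.

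Finally, put
\[
J(y)=I(y-\rho)\,I(y+\rho-Y+1).
\]
The two factors indicate the residues of the integer intervals $[0,2\rho]$ and $[Y-1-2\rho,Y-1]$. Since $\rho\ge Y$, both intervals lie in $[-2\rho,2\rho]$, and their intersection is $[0,Y-1]$. Since $p>64$, we have $4\rho<p$, so reduction modulo $p$ is injective on $[-2\rho,2\rho]$. Thus $J$ is the required indicator. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}

\step1{Define the polynomials.}
Lift constants to $\{0,\dots,p-1\}$, and interpret variables, additions, products, and powers over $\Z$. It remains to treat $e=\sum_te'$. Write
\[
P_{e'}(t,y)=\sum_{j\ge0}c_j(y)t^j,
\]
where $y$ denotes the other variables. The sum of $t^j$ over the nonzero $t\in\F_p$ is $p-1$ if $p-1$ divides $j$, and is $0$ otherwise. The point $t=0$ contributes $c_0(y)$. We therefore define
\begin{equation}\label{eq:sumlift}
P_e(y)=c_0(y)+(p-1)\sum_{j\ge0,\ (p-1)\mid j}c_j(y).
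\end{equation}
This polynomial has coefficients in $\N$, and it induces $e$ on $\F_p$.

\step2{Bound their values.}
We claim that, for $H\ge p$ and coordinates in $\{0,\dots,2^H\}$,
\begin{equation}\label{eq:growth}
P_e\le2^{Hp^s}.
\end{equation}
This is clear for $s=1$. For $s\ge2$, put
\[
V=2^{Hp^{s-1}},\qquad Z=V^p=2^{Hp^s}.
\]
By induction, the polynomials of the proper subexpressions are at most $V$ at such points. So an addition gives at most $2V$, a product at most $V^2$, and a power at most $V^{p-1}$. For a complete sum,
\begin{equation}\label{eq:coefficients}
\sum_jc_j(y)=P_{e'}(1,y)\le V,
\end{equation}
so \eqref{eq:sumlift} is at most $pV$. All these bounds are at most $Z$, which proves \eqref{eq:growth}.

\step3{Construct the program.}
We use induction on $s$, for all $H\ge p$ at once. Variables and constants are immediate. An addition or a product needs one instruction after its two arguments have been computed.

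Suppose $e=(e')^k$. Compute $v=P_{e'}\le V$. We have $Z\equiv v\pmod{Z-v}$ and $v^k+v\le2V^{p-1}<Z$. Hence
\[
v^k=Z^k\bmod(Z-v).
\]
Both $Z$ and $Z^k$ are powers of two and are loaded as constants.

Suppose $e=\sum_te'$. Run the program for $e'$ \emph{once}, with $H$ replaced by $Hp^s$ and with $t=Z$. It returns
\[
X=\sum_jc_j(y)Z^j .
\]
By \eqref{eq:coefficients}, $c_0(y)<Z$, so $c_0(y)=X\bmod Z$. For $0\le r\le p-2$, let $D_r$ be the sum of the $c_j(y)$ with $j\equiv r\pmod{p-1}$. Then
\[
X\equiv\sum_{r=0}^{p-2}D_rZ^r\pmod{Z^{p-1}-1},
\qquad
0\le\sum_{r=0}^{p-2}D_rZ^r\le VZ^{p-2}<Z^{p-1}-1 .
\]
Since also $D_0<Z$, we obtain
\[
P_e(y)=(X\bmod Z)+(p-1)\Big(\big(X\bmod(Z^{p-1}-1)\big)\bmod Z\Big).
\]
This uses only the constants $1$, $p-1$, $Z$, and $Z^{p-1}$.

In every case, each subexpression is evaluated once and a bounded number of instructions is added. So there are at most $Cs$ instructions.

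The numbers in the added instructions are at most the larger of $Z^p=2^{Hp^{s+1}}$ and the numbers in the subprograms. By induction, the latter are at most $2^{Hp^s\cdot p^{(s-1)^2}}$. For $s\ge2$, both $s+1$ and $s+(s-1)^2$ are at most $s^2$. This gives the bound $2^{Hp^{s^2}}$. \qed

\section{Proof of Proposition~\ref{prop:network}}\label{sec:network}

A \emph{signal} is an input coordinate or the output of a hidden neuron. An affine combination of signals whose value lies in $[0,1]$ is turned into a signal by one neuron. In particular, signals in $[0,1]$ can be copied to later layers. We end every operation with such a neuron and never merge consecutive affine maps. The parameters are therefore just the coefficients in the formulas below. This matters because a sum of two short floating-point numbers can be long.

\step1{Realize four basic operations.}
Each of the following takes a bounded number of neurons.

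\emph{Reciprocals.} For $y\ge1$, we have $1/y=1+\sigma(1-y)$.

\emph{Products.} This is the construction of \cite{SYZ}, with dyadic coefficients. For $u\in[0,1]$, put
\[
r=8\sigma(-u)-8\sigma(-1-u)=\frac8{(1+u)(2+u)}\ge1 .
\]
Then $u^2=6-3u+8\sigma(1-r)$. For $u,v\in[0,1]$, use $uv=2\big(\frac{u+v}2\big)^2-\frac{u^2}2-\frac{v^2}2$.

\emph{Positive parts.} For $|t|\le R$, we have $t_+=R\,\sigma\big(\frac12+\frac t{2R}\big)-\frac R2\,\sigma\big(1+\frac tR\big)$.

\emph{Fractional parts.} Let $y\ge0$ and $\eta>0$, with $\{y\}\le1-\eta$. On $[y,y+\eta]$, the function $\sigma$ has slope $(-1)^{\lfloor y\rfloor}$. Hence
\[
e=\frac12+\frac{\sigma(y)-\sigma(y+\eta)}{2\eta}
\]
equals $\lfloor y\rfloor\bmod2$. If $e=0$ then $\sigma(y)=\{y\}$, and if $e=1$ then $\sigma(y)=1-\{y\}$. In both cases,
\begin{equation}\label{eq:frac}
\{y\}=\sigma\big(\sigma(y)+e\big).
\end{equation}

\step2{Run the program.}
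Let $M=2^E$, and represent an integer $u$ by the signal $u/M$. A constant is loaded by one neuron with bias $u/M$. Sums and differences are affine. For a product, multiply the two signals and scale by $M$.

For a quotient $\lfloor u/v\rfloor$, first form $1/v$ as the reciprocal of $M\cdot(v/M)$. Multiply it by $u/M$ to obtain the signal $y/M$, where $y=u/v$. Since $\{y\}\le1-1/v\le1-1/M$, Equation~\eqref{eq:frac} applies with $\eta=1/M$. Then $\lfloor y\rfloor/M=y/M-\{y\}/M$.

In this way a network of depth $O(T)$ and width $O(T)$ maps $\langle a\rangle/M$ to the signal $o=F(a)/M$. Append the two neurons
\[
g=\sigma\big(2+\sigma((M/K)\,o)\big).
\]
On a valid address, $g=F(a)/K$. On any other input we still have $g\in[0,1]$, because the argument of the outer $\sigma$ is positive.

\step3{Form addresses on shifted grids.}
Now let $\eta$ be the largest power of two with $4(d+1)\eta\le1$. For $1\le i\le d$ and $0\le j\le d$, put
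\[
y_{ij}=Kx_i+4j\eta,\qquad a^{(j)}=\big(\lfloor y_{1j}\rfloor,\dots,\lfloor y_{dj}\rfloor\big).
\]
Then $a^{(j)}\in\{0,\dots,K\}^d$ and $\|a^{(j)}-Kx\|_\infty<1$. Using $\operatorname{dist}(y_{ij},\Z)=\sigma(2y_{ij})/2$ and positive parts with $R=1/\eta$, form the signals
\[
\beta_{ij}=\Big(1-\frac{\operatorname{dist}(y_{ij},\Z)}{2\eta}\Big)_+,\qquad
\lambda_j=\Big(1-2\sum_{i=1}^d\beta_{ij}\Big)_+ .
\]
The $d+1$ shifts are at least $4\eta$ apart modulo $1$. So for each $i$, at most one $j$ has $\beta_{ij}>0$. There are only $d$ coordinates, hence some $j$ has $\lambda_j=1$. Thus $\Lambda=\sum_j\lambda_j\ge1$.

If $\lambda_j>0$, then $\beta_{ij}<1/2$ for all $i$, so $\operatorname{dist}(y_{ij},\Z)>\eta$. In that case \eqref{eq:frac} correctly produces the signals $\lfloor y_{ij}\rfloor/(2K)$. One neuron combines them into $\langle a^{(j)}\rangle2^{-\mu d}$, and another scales this to $\langle a^{(j)}\rangle/M$.

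For each $j$, feed the last signal to a copy of the network of Step 2. The copies share the neurons that load constants. The output $g_j$ always lies in $[0,1]$, and it equals $F(a^{(j)})/K$ whenever $\lambda_j>0$. By Step 1 we can form
\[
\phi(x)=\sum_{j=0}^d\lambda_j\,g_j\cdot\frac1\Lambda .
\]
This is a convex combination of the numbers $F(a^{(j)})/K$, so $\phi$ extends $F$.

\step4{Count neurons and bits.}
Apart from the copies of the program and the copying of the $\lambda_j$ alongside them, Step 3 uses $O(d^2)$ neurons and nonzero parameters in a bounded number of layers. So the network has width $O(d^2+dT)$, depth $O(T)$, and $O(d^2+dT^2)$ nonzero parameters. Their positions contribute at most $C_Td^2\log2d$ to the memory.

The parameter values are of two kinds. There are $O(T)$ values involving $M$. Each is a power of two, or a constant of the program divided by $M$, up to sign, and has word length $O(b_0)$. There are $O(d)$ further distinct values, made from the shifts, $\eta$, $K$, the address weights, and fixed dyadic numbers. Each has word length $O(\log(2\mu d))$. Since $d\log(2\mu d)\le\mu d+d\log2d$, the stated memory bound follows. \qed

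\section{Conclusion}\label{sec:conclusion}

With floating-point parameters, restricting an EUAF network to a fixed size costs at most a constant factor in memory, plus a term depending only on $d$, relative to a quantized network of any size. The same holds after a bounded number of integrations or optimizations in arbitrarily many variables. Sum formulas describe the memory of an individual target, and a regular family suffers from the curse of memory exactly when it lies outside $\mathsf{CH}/\mathrm{poly}$.

Two questions remain open. The first is the least depth for which Theorem~\ref{thm:main} holds, and in particular whether the depth $11$ of \cite{SYZ} suffices. The second is whether the theorem holds for other universal activation functions, since our proof uses the exact reciprocal supplied by the negative branch of $\sigma$.

\begin{thebibliography}{99}\small

\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.

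\bibitem{BIS} D. A. M. Barrington, N. Immerman, and H. Straubing. On uniformity within $\mathsf{NC}^1$. \emph{J. Comput. System Sci.} 41, 1990.

\bibitem{BMS} A. Bertoni, G. Mauri, and N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. \emph{Ann. Discrete Math.} 25, 1985.

\bibitem{BMST} N. H. Bshouty, Y. Mansour, B. Schieber, and P. Tiwari. Fast exponentiation using the truncation operation. \emph{Comput. Complexity} 2, 1992.

\bibitem{CWW} Z. Cheng, L.-L. Wang, and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.

\bibitem{Deuring} M. Deuring. Die Typen der Multiplikatorenringe elliptischer Funktionenk\"orper. \emph{Abh. Math. Sem. Hansischen Univ.} 14, 1941.

\bibitem{Fan} F.-L. Fan, Z.-Y. Li, C.-Y. Wang, and J.-J. Wang. On explicit super-expressive approximation for neural networks. arXiv:2607.06781, 2026.

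\bibitem{HP} P. H\'ajek and P. Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.

\bibitem{HAB} W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. System Sci.} 65, 2002.

\bibitem{Immerman} N. Immerman. \emph{Descriptive Complexity}. Springer, 1999.

\bibitem{Lenstra} H. W. Lenstra, Jr. Factoring integers with elliptic curves. \emph{Ann. of Math.} 126, 1987.

\bibitem{LSYZ} B. Li, Z. Shen, H. Yang, and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710, 2026.

\bibitem{LuSYZ} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.

\bibitem{Lupanov} O. B. Lupanov. A method of circuit synthesis. \emph{Izv. VUZ Radiofizika} 1, 1958.

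\bibitem{LZ} K. L\"urwer-Br\"uggemeier and M. Ziegler. On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624, 2007.

\bibitem{MSS} W. Maass, G. Schnitger, and E. D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. \emph{Proc. FOCS}, 1991.

\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.

\bibitem{MMY} A. Maiti, M. Michelle, and H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv:2409.02363, 2024.

\bibitem{Mazzanti} S. Mazzanti. Plain bases for classes of primitive recursive functions. \emph{Math. Log. Q.} 48, 2002.

\bibitem{SYZ} Z. Shen, H. Yang, and S. Zhang. Deep network approximation: Achieving arbitrary accuracy with fixed number of neurons. \emph{J. Mach. Learn. Res.} 23, 2022. arXiv:2107.02397.

\bibitem{Toran} J. Tor\'an. Complexity classes defined by counting quantifiers. \emph{J. ACM} 38, 1991.

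\bibitem{VRPS} G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. \emph{Proc. COLT}, 2021.

\bibitem{Volkov} S. A. Volkov. \emph{Finite Bases with Respect to the Superposition in Classes of Elementary Recursive Functions}. Dissertation, arXiv:1611.04843, 2016.

\bibitem{Wagner} K. W. Wagner. The complexity of combinatorial problems with succinct input representation. \emph{Acta Inform.} 23, 1986.

\bibitem{Wrathall} C. Wrathall. Rudimentary predicates and relative computation. \emph{SIAM J. Comput.} 7, 1978.

\bibitem{Yarotsky} D. Yarotsky. Elementary superexpressive activations. \emph{Proc. ICML}, 2021. arXiv:2102.10911.

\end{thebibliography}
\end{document}
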